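# Determining the Structure of Dynamic Factor Models without a Rank Condition on the Lagged Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ha (2026) estimates the number of dynamic factors and the filter length under two restrictions: the stacked current and lagged loadings have full column rank, and the common component satisfies a high-level separation condition. We remove both and recover a separate filter length for each factor. Given a bound on the filter length and a threshold separating signal from noise, a ridge-regularized information criterion is consistent for every stationary ergodic factor process with finite variance. It is also consistent under Ha's hypotheses. A second procedure only counts singular values. It excludes deterministic components but allows unit roots and infinite variance. Neither procedure requires an exact solution of a nonconvex problem. For pervasive stationary factors without deterministic components, we also show that unregularized least squares identifies the average filter length, rounded up, rather than the largest one.

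## 1 Introduction

Factor models describe a large panel of time series through a few latent variables. In a static model these variables act on the panel within the period. In a dynamic model,
$$x_t=\sum_{k=0}^{m-1}\lambda_kf_{t-k}+\varepsilon_t,\qquad f_t\in\mathbb R^q,\tag{1}$$
they act for $m$ periods. The integer $q$ counts the sources of common variation, and $m$ measures how long their direct effects last.

Ha (2026) shows that the minimal pair $(q_0,m_0)$ can be estimated without a VAR model for the factors. His main result, Theorem 3, selects the pair by penalizing the least squares fit of (1). It has three limitations.

- The matrix $(\lambda_0,\dots,\lambda_{m_0-1})$ must have rank $q_0m_0$. All factors therefore have the same filter length, and the number of static factors is a multiple of $q_0$.
- The common component is assumed to stay far from every model with fewer factors. The sufficient condition offered for this itself assumes that an optimized sample criterion converges.
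- The theory concerns the global minimizer of a nonconvex problem, which the proposed algorithm need not find.

The first limitation is a real obstacle for least squares. Suppose one factor acts for three periods and another for one, so that $(q_0,m_0)=(2,3)$. We show that the common component is then a limit of common components with structure $(2,2)$. The wrong structure fits as well as the right one, even without noise.

This paper proposes two procedures that avoid the problem. Both estimate $q_0$ together with the filter lengths $m_1^0\ge\dots\ge m_{q_0}^0$ of the individual factors. The first places two blocks of lags of the panel side by side and records how the rank changes as the blocks move apart. The second adds a vanishing ridge term to least squares. An incorrect structure can imitate the correct one only with diverging factors or loadings, and the ridge term detects this divergence.

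### 1.1 Related literature and contributions of this paper

For the generalized dynamic factor model of Forni et al. (2000), Hallin and Liška (2007) and Onatski (2009) determine the number of shocks in the frequency domain. For models with finitely many static factors, Bai and Ng (2002) and Ahn and Horenstein (2013) determine the static dimension. Bai and Ng (2007), Amengual and Watson (2007), Breitung and Pigorsch (2013) and Carlini, Rubin and Vallarino (2025) then obtain the number of shocks from autoregressive dynamics.

A common lag order is also selected by Jacobs and Otter (2008) and Bai, Wang, Xue and Harding (2015). The latter paper counts outlying eigenvalues of autocovariance matrices at several lags. It assumes i.i.d. factors, white noise and full-rank stacked loadings, and under those assumptions reaches weaker signals than we consider. Least squares fitting of (1) is studied by Peña and Yohai (2016). The closest work is Ha (2026).

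Our algebraic tools are classical. Minimal polynomial bases are treated by Forney (1975). The rank of the associated Sylvester matrices, which underlies Lemma 2, is given by Bitmead et al. (1978); see also Van Dooren and Dopico (2018). These tools were used for blind identification of fixed-dimensional channels by Abed-Meraim, Loubaton and Moulines (1997) and Gorokhov and Loubaton (1997). That unequal minimal indices arise as limits of more equal ones is known for matrix pencils (Pokrzywa, 1986). Approximation with diverging components is familiar from tensor rank (de Silva and Lim, 2008).

Our contributions are as follows.

First, Theorem 2 gives a consistent estimator of the whole structure for every stationary ergodic factor process with finite variance. It needs only a bound on the filter length and a threshold between noise and signal. The estimator is also consistent wherever Ha's Theorem 3 applies, and it has a polynomial-time implementation when the static dimension and the bound are fixed.

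Second, Theorem 1 gives an estimator based only on singular values. It covers integrated and heavy-tailed factors without deterministic components, given a sufficiently long block of lags.

Third, Theorem 3 finds what least squares selects when the rank condition fails, for pervasive factors without deterministic components. It also proves Ha's separation condition in that setting.

Finally, we show that the bound on the filter length cannot be removed from Theorem 2.

Section 2 introduces the model, Section 3 the estimation step, and Section 4 the selection procedures. Section 5 concludes. Proofs are in the Appendix.

**Notations.** We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_i(\cdot)$ for the $i$-th largest singular value, and $L$ for the lag operator. For a polynomial matrix $B(z)$, $\|B\|_F^2$ is the sum of its squared coefficients. For a process $y_t$, let $y_t^{(n)}=(y_t',\dots,y_{t-n+1}')'$. A polynomial row $a(z)$ of degree less than $n$ is identified with its row of coefficients, so that $a(L)y_t=a\,y_t^{(n)}$. Limits are taken as $N,T\to\infty$, with no restriction on their relative rates beyond Assumption 1.

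## 2 Model, Assumptions, and Representations

### 2.1 Model

We observe
$$x_t=\Lambda s_t+\varepsilon_t\in\mathbb R^N,\quad t=1,\dots,T,\qquad\text{or}\qquad X=C_0+E,\quad C_0=S\Lambda'.\tag{2}$$
The process $(s_t)_{t\in\mathbb Z}$ has fixed unknown dimension $r$ and does not depend on $N$ or $T$. The loadings $\Lambda$ may be random. After deleting redundant coordinates, we may assume that no nonzero constant linear combination of $s_t$ vanishes almost surely for all $t$.

Every model (1) with a fixed sequence of loading vectors has this form. To see this, express the stacked loading vectors in a basis of their span. Ha's model is the case $s_t=f_t^{(m_0)}$ and $r=q_0m_0$.

A *structure* is a vector $\mathbf m=(m_1,\dots,m_q)$ of integers with $m_1\ge\dots\ge m_q\ge1$. Put $|\mathbf m|=\sum_jm_j$. Let $\mathcal B(\mathbf m)$ be the set of real $r\times q$ polynomial matrices whose $j$-th column has degree less than $m_j$. The structure is *admissible* if
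$$s_t=B(L)f_t\quad\text{a.s. for all }t$$
for some $B\in\mathcal B(\mathbf m)$ and some process $f_t$. The static structure $(1,\dots,1)$ with $r$ entries is admissible. Every admissible structure has $|\mathbf m|\ge r$, because the coefficient vectors of $B$ must span $\mathbb R^r$.

Order structures lexicographically by $(q,m_1,\dots,m_q)$, and denote this order by $\prec$. The *true structure* $\mathbf m^0$ is the first admissible one. Its length $q_0$ is the least possible number of factors, and $m_0=m_1^0$ is the least possible filter length with $q_0$ factors. These are Ha's parameters.

We take $r\ge1$ throughout. If $r=0$, the noise condition below makes both procedures return no factors with probability approaching one.

### 2.2 Assumptions

**Assumption 1 (Signal and noise).** For a known deterministic sequence $\tau=\tau(N,T)>0$,
$$\|E\|/\tau\to_p0,\qquad \sqrt T\,\sigma_r(\Lambda)/\tau\to_p\infty .$$

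Suppose that $\|E\|=O_p(\sqrt{N+T})$. With pervasive loadings, one may take $\tau^2=NT\,g(N,T)$ for any penalty allowed by Ha, that is, any $g$ with
$$g\to0,\qquad \frac{NT}{N+T}\,g\to\infty.\tag{3}$$
With weaker nonrandom loadings, a valid $\tau$ exists whenever $\sigma_r(\Lambda)^2/(1+N/T)\to\infty$.

A polynomial row $a(z)$ is an *exact relation* if $a(L)s_t=0$ a.s. for all $t$. Let $\mathcal I$ be the set of exact relations. It is closed under addition and under multiplication by scalar polynomials. Let $\Pi_n$ be the orthogonal projector on $\mathbb R^{rn}$ whose kernel consists of the exact relations of degree less than $n$. Let $S^{(n)}$ have rows $s_t^{(n)\prime}$ for $t=n,\dots,T$. Then $S^{(n)}=S^{(n)}\Pi_n$ a.s.

**Assumption 2 (Sample variation).** For each fixed $n$,
$$S^{(n)\prime}S^{(n)}\ge\kappa_nT\,\Pi_n,$$
where $\kappa_n\ge0$ is random and bounded away from zero in probability.

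**Assumption 3 (No deterministic component).** If $p(z)\neq0$ is a scalar polynomial and $pa\in\mathcal I$ for a polynomial row $a$, then $a\in\mathcal I$.

Assumption 2 imposes no rank. It says that a combination of lags which is not identically zero is visible in the sample. Assumption 3 rules out a nonzero combination of lags that is exactly a constant, a sinusoid, or another solution of a linear recursion. Theorem 2 does not use it.

**Proposition 1 (Sufficient conditions).**

*(a) If $s_t$ is strictly stationary and ergodic, Assumption 2 holds. If it also has finite variance, $S'S/T$ converges to a positive definite matrix. If in addition it has mean zero and its spectral measure has no atoms, Assumption 3 holds.*

*(b) Let $s_t=B(L)f_t$ for some polynomial matrix $B$. Suppose that, for some scalar polynomial $p\ne0$, the process $p(L)f_t$ is strictly stationary and ergodic and has no nonzero exact relation. Then Assumptions 2 and 3 hold.*

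Part (b) needs no moments. With $p=1$, it covers stationary ergodic factors whose spectral density is positive definite on a set of positive measure, which is Ha's leading case. With $p=(1-z)^d$, it covers integrated factors. It also covers a stable singular VAR $\Psi(L)s_t=\Theta u_t$, where $u_t$ is i.i.d. with nonsingular covariance. For this case take $p=\det\Psi$, $B=\operatorname{adj}(\Psi)\Theta$ and $f_t=p(L)^{-1}u_t$.

For comparison we record Ha's separation condition. Let $\mathcal C_{q,m}$ be the set of $T\times N$ matrices with rows $(\sum_{k<m}\lambda_kf_{t-k})'$, where the $N\times q$ matrices $\lambda_k$ and the sequence $f_t$ are arbitrary. It equals $\{0\}$ if $qm=0$. Put
$$\delta_{q+1,m}(C_0)=\inf_{C\in\mathcal C_{q,m}}\|C_0-C\|.$$
The hypotheses of Ha's Theorem 3, besides (3), are the following.

**Condition H.** The static factors are $s_t=f_t^{(m_0)}$ with $f_t\in\mathbb R^{q_0}$. Both $S'S/T$ and $\Lambda'\Lambda/N$ converge in probability to positive definite matrices, and $\|E\|=O_p(\sqrt{N+T})$. For $q<q_0$ and $1\le m\le m_{\max}$, the ratio $\delta_{q+1,m}(C_0)/\sqrt{NT}$ is bounded away from zero in probability.

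### 2.3 Equivalent Dynamic Representations

Let $\mathbb R(z)$ be the field of rational functions. A *minimal basis* of a subspace of $\mathbb R(z)^r$ is a polynomial basis with the least sum of column degrees.

**Proposition 2 (Minimal representation).**

*(a) There is a representation $s_t=B^0(L)f_t$ in which $B^0$ is a minimal basis with column degrees $m_j^0-1$, and $f_t=W(L)s_t$ for a polynomial matrix $W$.*

*(b) Under Assumption 3, $\mathcal I=\{a:aB^0=0\}$. A structure with $q_0$ factors is then admissible if and only if $m_j\ge m_j^0$ for all $j$.*

By part (a), nothing is lost by requiring the factors to be finite causal filters of $s_t$, as Ha does. By part (b), all the filter lengths can be minimized at once when there is no deterministic component.

To illustrate, let $u_t$ and $v_t$ be independent Gaussian white noises.

| $s_t'$ | $r$ | $\mathbf m^0$ | Condition H with $m_{\max}\ge2$ |
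|---|---|---|---|
| $(u_t,\ u_{t-1},\ v_t,\ v_{t-1})$ | 4 | $(2,2)$ | can hold |
| $(u_t,\ u_{t-1},\ u_{t-2},\ v_t)$ | 4 | $(3,1)$ | rank fails |
| $(u_t,\ u_{t-1}+v_t,\ v_{t-1})$ | 3 | $(2,2)$ | rank fails |
| $(u_t,\ 1)$ | 2 | $(1,1)$ | separation fails |

The last row is a one-factor model with intercepts. Separation fails because, with $h_t=1+\eta(u_1+\dots+u_t)$, the pair $((h_t-h_{t-1})/\eta,\ h_t)$ tends to $(u_t,1)$ as $\eta\to0$. Theorem 2 covers all four rows.

## 3 Estimation

We first extract the static factors. Let $\hat r$ be the number of singular values of $X$ above $\tau$. Let $\hat S$, with rows $\hat s_t'$, be $\sqrt T$ times the matrix of the leading $\hat r$ left singular vectors. Set
$$\mu=\max\left\{\frac{\tau^2}{\sigma_{\hat r}(X)^2},\ \frac1{\log(NT)}\right\}.$$
For a structure $\mathbf m$ and $B\in\mathcal B(\mathbf m)$, now with $\hat r$ rows, define
$$Q(B,f)=\frac1T\sum_{t=1}^T\|\hat s_t-B(L)f_t\|^2+\mu\left(\|B\|_F^2+\frac1T\sum_{t=2-m_1}^T\|f_t\|^2\right).\tag{4}$$
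Let $R(\mathbf m)$ be the minimum of $Q$. The objective is a ridge regression in either argument, so alternating least squares applies.

Exact minimization is unnecessary. Let $R^{\rm grid}(\mathbf m)$ be the minimum of $Q$ when $f$ is free and each coefficient of $B$ is restricted to
$$\sqrt\mu\,\mathbb Z\cap[-\log(1/\mu),\ \log(1/\mu)].$$
Since $\mu\ge1/\log(NT)$, the number of grid points is at most a power of $\log(NT)$. At each point the normal equations for $f$ are banded and take $O(T)$ operations.

For fixed $\hat r$ and $\mathbf m$, computing $R^{\rm grid}(\mathbf m)$ therefore takes one singular value decomposition and $T(\log NT)^{O(1)}$ further operations. The exponent grows with $\hat r|\mathbf m|$, so this guarantee is mainly of theoretical interest.

### 3.1 Consistency

We need the following standard perturbation bound for principal components.

**Proposition 3.** *Let Assumption 1 hold, and let the eigenvalues of $S'S/T$ be bounded above and away from zero in probability. Then $\mathbb P(\hat r=r)\to1$ and $\mu\to_p0$. Moreover,*
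$$\hat S=SH+D,\qquad \|H\|+\|H^{-1}\|=O_p(1),\qquad \|D\|_F^2/T=o_p(\mu).$$

## 4 Determining the Number of Dynamic Factors and the Filter Lengths

Fix an integer $m_{\max}\ge m_0$.

### 4.1 Selection Based on Singular Values

For a finite set $J$ of nonnegative lags, let $X_J$ have rows $(x_{t-i}')_{i\in J}$ for $t=1+\max J,\dots,T$. We use the same notation for other matrices with $T$ rows. Given a block length $K$, put
$$J_k=\{0,\dots,K-1\}\cup\{K-1+k,\dots,2K-2+k\},\qquad k=0,\dots,m_{\max}.$$
Let $\hat\rho_k$ be the number of singular values of $X_{J_k}$ above $\tau$. Define
$$\tilde q=\hat\rho_1-\hat\rho_0,\qquad \tilde m_j=\#\{1\le k\le m_{\max}:\hat\rho_k-\hat\rho_{k-1}\ge j\},\quad j=1,\dots,\tilde q.$$

**Theorem 1 (Consistency of the singular value estimator).** *Let Assumptions 1, 2 and 3 hold, and fix $K\ge1+|\mathbf m^0|-r$. With probability approaching one,*
$$\hat\rho_k-\hat\rho_{k-1}=\#\{j:m_j^0\ge k\},\qquad k=1,\dots,m_{\max}.$$
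*Consequently $\mathbb P\{(\tilde m_1,\dots,\tilde m_{\tilde q})=\mathbf m^0\}\to1$.*

The two blocks share some lags of each factor. Moving them apart by one period releases one more lag of factor $j$, until none is shared. This happens at $k=m_j^0$.

If $q_0\le q_{\max}$, the choice $K=1+q_{\max}(m_{\max}-1)$ is always valid. If $r=|\mathbf m^0|$, as in Ha's model, then $K=1$ suffices, and for $k\ge1$ the rows of $X_{J_k}$ are simply $(x_t',x_{t-k}')$. With $K=1$, the limits of $(\hat\rho_0,\dots,\hat\rho_3)$ in the first two rows of the table are $(4,6,8,8)$ and $(4,6,7,8)$.

### 4.2 Selection Based on an Information Criterion

List the structures with $q\le\hat r$ and $m_1\le m_{\max}$ in the order $\prec$. Let $\varphi(\mathbf m)$ be the position of $\mathbf m$ in this list. Let $\hat R(\mathbf m)$ be any value satisfying
$$R(\mathbf m)\le\hat R(\mathbf m)\le R^{\rm grid}(\mathbf m).$$
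For example, it may be the result of any number of alternating least squares steps started at the best grid point. Let $\hat{\mathbf m}$ minimize
$$RC(\mathbf m)=\hat R(\mathbf m)+\varphi(\mathbf m)\,\mu\log(1/\mu).$$

**Theorem 2 (Consistency of the ridge criterion).** *Suppose that one of the following holds.*

*(a) Assumptions 1 and 2 hold and $\|S\|=O_p(\sqrt T)$. In particular, it suffices that Assumption 1 holds and $s_t$ is strictly stationary and ergodic with finite variance.*

*(b) Condition H holds and $\tau^2=NT\,g(N,T)$ for some $g$ satisfying (3).*

*Then $\mathbb P(\hat{\mathbf m}=\mathbf m^0)\to1$. In particular, $\hat{\mathbf m}$ determines $(q_0,m_0)$ consistently.*

Part (b) shows that the criterion is consistent for every model covered by Ha's Theorem 3. Part (a) drops the rank condition, the separation condition and pervasiveness. It needs no spectral density, mixing rate or bound on $q_0$.

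The proof rests on a gap in rates. At the true structure, $\hat R=O_p(\mu)$. At an inadmissible structure, $\hat R$ may also tend to zero, but no faster than $\mu^{1-\gamma}$ for some $\gamma>0$. The exponent is unknown, but $\mu\log(1/\mu)$ lies between the two rates whatever its value.

### 4.3 Selection Based on Unregularized Least Squares

Let $V(q,m)=\inf_{C\in\mathcal C_{q,m}}\|X-C\|_F^2/(NT)$. Ha's criterion is
$$PC(q,m)=V(q,m)+(qm+q)\,g(N,T).$$
His ratio estimator $\hat m(q)$ maximizes $\|X-\hat C_{q,m-1}\|/\|X-\hat C_{q,m}\|$ over $1\le m\le m_{\max}$. Since the infimum need not be attained, we let $\hat C_{q,m}$ be any element of $\mathcal C_{q,m}$ with
$$\|X-\hat C_{q,m}\|_F^2\le NT\,V(q,m)+N+T.$$
This includes every exact minimizer.

**Theorem 3 (Least squares identifies the average length).** *Let Assumptions 2 and 3 hold, with $\|S\|=O_p(\sqrt T)$ and $\|E\|=O_p(\sqrt{N+T})$. Let the eigenvalues of $\Lambda'\Lambda/N$ be bounded above and away from zero in probability. Put $\bar m=\lceil|\mathbf m^0|/q_0\rceil$.*

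*(a) For $m\ge\bar m$, we have $\delta_{q_0+1,m}(C_0)=0$ a.s. For fixed $(q,m)$ with $q<q_0$, or with $q=q_0$ and $m<\bar m$, the ratio $\delta_{q+1,m}(C_0)/\sqrt{NT}$ is bounded away from zero in probability.*

*(b) If $\bar m<m_0$ and $g$ satisfies (3), then $PC$ selects $(q_0,m_0)$ with probability tending to zero.*

*(c) If $\sigma_{r+q_0m_{\max}+1}(E)/\sqrt{N+T}$ is bounded away from zero in probability, then $\mathbb P\{\hat m(q_0)=\bar m\}\to1$.*

The extra hypothesis in (c) is Ha's Assumption 3. His rank condition forces $\bar m=m_0$, so Theorem 3 does not contradict his results. It shows that they do not extend to general loadings. For $\mathbf m^0=(3,1)$, least squares reports filter length two.

### 4.4 Limits of the Results

The bound $m_{\max}$ is necessary in Theorem 2(a), even for estimating $q_0$ alone.

**Proposition 4.** *Let $N=T$ and $r=2$. Let $\Lambda$ be nonrandom with $\Lambda'\Lambda=NI_2$, and let the errors be i.i.d. standard normal and independent of $s_t$. No estimator of $q_0$ is consistent for all stationary Gaussian processes $s_t$ with mean zero and a spectral density.*

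The order of the signal condition is also necessary when the errors are restricted only by $\|E\|=O_p(\sqrt{N+T})$. If $\|\Lambda\|^2=O(1+N/T)$ and $\|S\|=O_p(\sqrt T)$, then $X$ itself satisfies this bound. The same data then come from a model with no factors.

Finally, our results hold for each fixed factor process, and they cannot hold uniformly. The process $(u_t,\ u_{t-1},\ u_{t-2}+\eta v_{t-1},\ v_t)$ has structure $(3,1)$ at $\eta=0$. For $\eta\ne0$ it has structure $(2,2)$, with factors $u_t$ and $u_{t-1}+\eta v_t$. If $\|\Lambda\|^2=O(N)$ and $\eta^2=1/N+1/T$, the difference between the two common components can be absorbed in $E$.

## 5 Conclusion

Given a bound on the filter length and a signal that dominates the noise, the number of dynamic factors and all their filter lengths can be estimated for any stationary ergodic factors with finite variance. No rank condition on the lagged loadings is needed. Unregularized least squares fails in this generality, because unequal filter lengths can be imitated by more equal ones. The results are asymptotic, and we have not studied finite-sample performance or the choice of $\tau$ in applications.

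## 6 Appendix

We use three facts from Forney (1975). Let $B$ be a minimal basis of a $q$-dimensional subspace $\mathcal V\subset\mathbb R(z)^r$, with column degrees $d_1\ge\dots\ge d_q$.

- **(F1)** $B$ has a polynomial left inverse.
- **(F2)** Every polynomial vector in $\mathcal V$ equals $Bc$ for a unique polynomial vector $c$, and $\deg Bc=\max_{j:c_j\ne0}(d_j+\deg c_j)$.
- **(F3)** If the $r-q$ rows of $A$ form a minimal basis of $\{a:aB=0\}$, their degrees sum to $\sum_jd_j$.

By (F2), the polynomial vectors in $\mathcal V$ of degree at most $d$ lie in the span of the columns with $d_j\le d$. This gives a fourth fact.

- **(F4)** The decreasingly ordered degrees $d_j'$ of any polynomial basis of $\mathcal V$ satisfy $d_j'\ge d_j$ for all $j$.

A continuous semialgebraic function on $\mathbb R^k$ has at most polynomial growth (Bochnak, Coste and Roy, 1998, Proposition 2.6.2). Applying this to a reciprocal gives the last fact.

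- **(F5)** If a real polynomial $\Phi$ is positive on $\mathbb R^k$, then $\Phi(y)\ge c(1+\|y\|^2)^{-\alpha}$ for all $y$, for some $c,\alpha>0$.

### 6.1 Proof of Proposition 1

(a) Let $\Sigma_M=\mathbb E[s_t^{(n)}s_t^{(n)\prime}\mathbf 1\{\|s_t^{(n)}\|\le M\}]$. The kernels of these matrices decrease in $M$. By stationarity, their intersection is $\ker\Pi_n$. Since the dimension is finite, $\ker\Sigma_M=\ker\Pi_n$ for some $M$.

The corresponding truncated sample matrix vanishes on $\ker\Pi_n$ and converges to $\Sigma_M$ by the ergodic theorem. It is a lower bound for $S^{(n)\prime}S^{(n)}/T$, which proves Assumption 2. With finite variance, $S'S/T\to\mathbb E[s_ts_t']$. This limit is positive definite because there is no nonzero constant relation.

For the last claim, let $y_t=a(L)s_t$ satisfy $p(L)y_t=0$. The spectral measure of $y_t$ has no atoms and is carried by the finitely many zeros of $p$ on the unit circle. It is therefore zero, and $y_t=0$ a.s.

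(b) Put $u_t=p(L)f_t$. Then $p(L)a(L)s_t=(aB)(L)u_t$. Since $u_t$ has no nonzero exact relation, $a\in\mathcal I$ implies $aB=0$. The converse is clear. Thus $\mathcal I=\{a:aB=0\}$, and Assumption 3 follows.

Let $\ell=n+\deg B+\deg p$, and let $\|p\|_1$ be the sum of the absolute coefficients of $p$. Apply Young's convolution inequality, and then part (a) to $u_t^{(\ell)}$. For all $a$ of degree less than $n$,
$$\|p\|_1^2\sum_{t=n}^T\{a(L)s_t\}^2\ge\sum_{t=\ell}^T\{(aB)(L)u_t\}^2\ge\kappa T\|aB\|_F^2,$$
where $\kappa$ is bounded away from zero in probability. The linear map $a\mapsto aB$ has the same kernel as $\Pi_n$, so $\|aB\|_F\ge c\|a\Pi_n\|$ for some $c>0$. This gives Assumption 2. ∎

### 6.2 Proof of Proposition 2

**Lemma 1 (From relations to representations).** *Let $\tilde B\in\mathcal B(\mathbf m)$. Suppose that every polynomial row $a$ with $a\tilde B=0$ and $\deg a<|\mathbf m|$ belongs to $\mathcal I$. Let $B$ be a minimal basis of the column space of $\tilde B$, with polynomial left inverse $W$. Then $s_t=B(L)W(L)s_t$, and $\mathbf m$ is admissible.*

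*Proof.* We have $\tilde B\ne0$, since there is no nonzero constant relation. Choose columns of $\tilde B$ that form a basis of its column space. By (F4), the columns of $B$ can be matched with the chosen columns so that no degree increases. In particular, $\sum_jd_j<|\mathbf m|$.

Let $A$ be as in (F3). Its rows have degree less than $|\mathbf m|$, so $A(L)s_t=0$. Since $(I-BW)B=0$, fact (F2) applied to the rows of $A$ gives $I-BW=MA$ for a polynomial matrix $M$. If $A$ has no rows, this reads $I-BW=0$. Hence $s_t=B(L)W(L)s_t$.

Place the columns of $B$ in the positions of their matches and fill the other positions with zeros. This gives a representation in $\mathcal B(\mathbf m)$. ∎

*Proof of Proposition 2.* (a) Any $\tilde B\in\mathcal B(\mathbf m^0)$ that represents $s_t$ satisfies the hypothesis of Lemma 1. The resulting minimal basis $B^0$ also represents $s_t$, with factors $W(L)s_t$. It has $q_0$ columns, by the minimality of $q_0$. Its degrees satisfy $d_j\le m_j^0-1$ by (F4). Equality holds because $\mathbf m^0$ is the first admissible structure.

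(b) Let $\mathcal V=\{b\in\mathbb R(z)^r:ab=0\text{ for all }a\in\mathcal I\}$. A polynomial row that annihilates $\mathcal V$ lies in the $\mathbb R(z)$-span of $\mathcal I$. Clearing denominators and using Assumption 3 shows that it lies in $\mathcal I$. In particular, $\mathcal V\ne\{0\}$. Lemma 1, applied to a minimal basis of $\mathcal V$, gives $q_0\le\dim\mathcal V$.

Conversely, suppose $s_t=\tilde B(L)\tilde f_t$. Every polynomial row that annihilates $\tilde B$ is in $\mathcal I$, so it annihilates $\mathcal V$. Hence the column space of $\tilde B$ contains $\mathcal V$.

It follows that $q_0=\dim\mathcal V$, and every representing matrix with $q_0$ columns is a basis of $\mathcal V$. Thus $B^0$ spans $\mathcal V$ and $\mathcal I=\{a:aB^0=0\}$. The necessity of $m_j\ge m_j^0$ follows from (F4), and sufficiency is immediate. ∎

### 6.3 Proof of Proposition 3

Weyl's inequality gives $\sigma_{r+1}(X)\le\|E\|$ and $\sigma_r(X)\ge\sigma_r(S)\sigma_r(\Lambda)-\|E\|$. Therefore $\sigma_r(X)/\tau\to_p\infty$, $\mathbb P(\hat r=r)\to1$ and $\mu\to_p0$.

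On the event $\hat r=r$, let $\hat V$ contain the leading $r$ right singular vectors. Let $\hat\Sigma$ be the diagonal matrix of the corresponding singular values. Then $\hat S=\sqrt T\,X\hat V\hat\Sigma^{-1}=SH+D$, where
$$H=\sqrt T\,\Lambda'\hat V\hat\Sigma^{-1},\qquad D=\sqrt T\,E\hat V\hat\Sigma^{-1}.$$
We have
$$\|D\|_F^2/T\le r\|E\|^2/\sigma_r(X)^2\le r\mu\|E\|^2/\tau^2=o_p(\mu).$$
All singular values of $SH/\sqrt T$ thus tend to one. The bounds on $H$ follow from $\sigma_r(S)\|H\|\le\|SH\|$ and $\sigma_r(SH)\le\|S\|\sigma_r(H)$. ∎

### 6.4 Proof of Theorem 1

For a finite lag set $J$, consider the polynomial rows that use only the powers $z^i$ with $i\in J$. Let $\rho(J)$ be the dimension of this space modulo exact relations.

**Lemma 2 (Rank formula).** *Under Assumption 3, if $K\ge1+|\mathbf m^0|-r$, then*
$$\rho(\{0,\dots,K-1\})=q_0(K-1)+|\mathbf m^0|,$$
$$\rho(J_k)=2q_0(K-1)+|\mathbf m^0|+\sum_j\min(k,m_j^0).$$

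*Proof.* By Proposition 2(b), $\rho(J)$ is the dimension of the image of these rows under $a\mapsto aB^0$.

Let $\nu_1,\dots,\nu_{r-q_0}$ be the row degrees in (F3). They sum to $|\mathbf m^0|-q_0$. Each is at least one, because there is no nonzero constant relation. Hence
$$\nu_i\le|\mathbf m^0|-q_0-(r-q_0-1)\le K.$$
By (F2), the kernel of $a\mapsto aB^0$ on rows of degree less than $K$ has dimension $\sum_i(K-\nu_i)$. The image therefore has dimension
$$rK-(r-q_0)K+|\mathbf m^0|-q_0=\sum_j(K+m_j^0-1).$$
This proves the first formula. The image is contained in
$$\mathcal U=\{(c_1,\dots,c_{q_0}):\deg c_j\le K+m_j^0-2\},$$
which has the same dimension. So the image equals $\mathcal U$.

For $J_k$, the image is $\mathcal U+z^{K-1+k}\mathcal U$. In coordinate $j$, its exponents fill two intervals of $K+m_j^0-1$ integers each, offset by $K-1+k$. Their union has
$$(K+m_j^0-1)+(K-1)+\min(k,m_j^0)$$
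elements. Summing over $j$ proves the second formula. ∎

**Lemma 3 (Singular values of the lagged common component).** *Let Assumption 2 hold, fix $J$, and put $n=1+\max J$. Then $(C_0)_J$ has rank at most $\rho(J)$ a.s., and for a constant $c_J>0$,*
$$\sigma_{\rho(J)}\big((C_0)_J\big)\ge c_J\sqrt{\kappa_nT}\,\sigma_r(\Lambda).$$

*Proof.* Let $P_J$ select the blocks of columns indexed by $J$. Then $S_J=S^{(n)}\Pi_nP_J$, and the fixed matrix $\Pi_nP_J$ has rank $\rho(J)$. Let $c_J$ be its least nonzero singular value. Assumption 2 gives $S_J'S_J\ge\kappa_nT\,P_J'\Pi_nP_J$, so $\sigma_{\rho(J)}(S_J)\ge c_J\sqrt{\kappa_nT}$. Finally, $(C_0)_J=S_J(I\otimes\Lambda')$, which implies $(C_0)_J(C_0)_J'\ge\sigma_r(\Lambda)^2S_JS_J'$. ∎

*Proof of Theorem 1.* The matrix $E_J$ consists of $|J|$ submatrices of $E$ placed side by side. Hence $\|E_J\|\le\sqrt{|J|}\,\|E\|=o_p(\tau)$. By Lemma 3, Assumption 1 and Weyl's inequality,
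$$\sigma_{\rho(J)+1}(X_J)/\tau\to_p0,\qquad\sigma_{\rho(J)}(X_J)/\tau\to_p\infty.$$
So $\hat\rho_k=\rho(J_k)$ for all $k\le m_{\max}$ with probability approaching one. Lemma 2 gives the stated differences. Since the lengths are ordered, $\#\{i:m_i^0\ge k\}\ge j$ holds exactly when $k\le m_j^0$. Thus $\tilde q=q_0$ and $\tilde m_j=m_j^0$. ∎

### 6.5 Proof of Theorem 2

Assumption 1 and Proposition 3 apply in both cases. In case (a), the lower bound on $S'S/T$ is Assumption 2 with $n=1$, since $\Pi_1=I$.

We work on the event that $\hat r=r$, $H$ is invertible and $\|D\|_F^2/T\le\mu$. Its probability tends to one. On this event the candidate list is fixed and finite, and it contains $\mathbf m^0$. Write $\hat s_t=H's_t+D_t$.

**Lemma 4 (Upper bound at the true structure).** *In both cases, $R^{\rm grid}(\mathbf m^0)=O_p(\mu)$.*

*Proof.* Take $B^0$ and $f_t=W(L)s_t$ from Proposition 2(a). Only a fixed number of presample values of $s_t$ enter the sum below, so
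$$T^{-1}\sum_{t=2-m_0}^T\|f_t\|^2=O_p(1).$$
Round each coefficient of $H'B^0$ toward zero to a multiple of $\sqrt\mu$, and call the result $B$. Then $\|B\|_F=O_p(1)$, so $B$ lies in the grid with probability approaching one. Also $\|H'B^0-B\|_F^2\le r|\mathbf m^0|\mu$. The residual is
$$\hat s_t-B(L)f_t=D_t+(H'B^0-B)(L)f_t.$$
Its mean square is $O_p(\mu)$ by the Cauchy–Schwarz inequality. The ridge term in (4) is also $O_p(\mu)$. ∎

**Lemma 5 (Lower bound at an inadmissible structure).** *In case (a), let $\mathbf m$ be inadmissible. There is a $\gamma>0$ such that $R(\mathbf m)/\mu^{1-\gamma}$ is bounded away from zero in probability.*

*Proof.* Put $n=|\mathbf m|$ and $\ell=n+m_1-1$.

*Step 1: A polynomial without zeros.* For $B\in\mathcal B(\mathbf m)$, let $\mathcal T(B)$ be the $rn\times q\ell$ matrix of the map $a\mapsto aB$ on coefficient rows of degree less than $n$. It is linear in $B$. If $y_t=B(L)f_t$, then $y_t^{(n)}=\mathcal T(B)f_t^{(\ell)}$. Define
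$$\Phi(B,Y)=\|\Pi_n-\mathcal T(B)Y\|_F^2,\qquad Y\in\mathbb R^{q\ell\times rn}.$$
This is a polynomial in the entries of $B$ and $Y$, and it does not depend on $N$ or $T$.

Suppose that $\Phi(B,Y)=0$. Every row $a$ of degree less than $n$ with $aB=0$ then satisfies $a\Pi_n=a\mathcal T(B)Y=0$, so $a\in\mathcal I$. By Lemma 1, $\mathbf m$ is admissible, which is a contradiction. Hence $\Phi>0$ everywhere, and (F5) gives
$$\Phi(B,Y)\ge c\,(1+\|B\|_F^2+\|Y\|_F^2)^{-\alpha}.\tag{5}$$

*Step 2: Reduction of the sample problem.* Take any $(B,f)$ and put $w=1+Q(B,f)/\mu$. Let
$$\bar B=(H')^{-1}B\in\mathcal B(\mathbf m),\qquad e_t=s_t-\bar B(L)f_t=(H')^{-1}\{\hat s_t-B(L)f_t-D_t\}.$$
From (4),
$$\frac1T\sum_{t=1}^T\|e_t\|^2\le2\|H^{-1}\|^2\mu w,\qquad\|\bar B\|_F^2\le\|H^{-1}\|^2w,\qquad\frac1T\sum_{t=2-m_1}^T\|f_t\|^2\le w.$$
Let $F$ and $Z$ have rows $f_t^{(\ell)\prime}$ and $e_t^{(n)\prime}$ for $t=n,\dots,T$. Then
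$$S^{(n)\prime}=\mathcal T(\bar B)F'+Z'.$$
Let $G$ be the Moore–Penrose inverse of $S^{(n)\prime}$. With probability approaching one, $\kappa_n>0$. Assumption 2 then gives $S^{(n)\prime}G=\Pi_n$ and $\|G\|^2\le1/(\kappa_nT)$. Multiply the last display by $G$ and put $Y=F'G$. We obtain
$$\Phi(\bar B,Y)=\|Z'G\|_F^2\le\frac{2n\|H^{-1}\|^2}{\kappa_n}\,\mu w,\qquad\|Y\|_F^2\le\frac{\ell}{\kappa_n}\,w.$$

*Step 3: Conclusion.* By Step 2, there is a random $\xi=O_p(1)$, not depending on $(B,f)$, such that
$$\Phi(\bar B,Y)\le\xi\mu w,\qquad1+\|\bar B\|_F^2+\|Y\|_F^2\le\xi w.$$
Inequality (5) gives $c(\xi w)^{-\alpha}\le\xi\mu w$. With $\gamma=1/(1+\alpha)$, this says $w\ge(c/\mu)^\gamma/\xi$. Minimizing over $(B,f)$ yields
$$R(\mathbf m)\ge c^\gamma\xi^{-1}\mu^{1-\gamma}-\mu.$$
Since $\mu\to_p0$, the lemma follows. ∎

**Lemma 6 (Lower bound under Condition H).** *In case (b), $R(\mathbf m)$ is bounded away from zero in probability for each candidate $\mathbf m\prec\mathbf m^0$.*

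*Proof.* Since $|\mathbf m^0|\ge r=q_0m_0$, we have $\mathbf m^0=(m_0,\dots,m_0)$. Given $(B,f)$, let $M$ be the $T\times r$ matrix with rows $(B(L)f_t)'$. Then $Q(B,f)\ge\|\hat S-M\|^2/T$.

If $q=q_0$, then $\operatorname{rank}M\le|\mathbf m|<r$. Hence $\|\hat S-M\|\ge\sigma_r(\hat S)=\sqrt T$.

If $q<q_0$, then $MH^{-1}\Lambda'\in\mathcal C_{q,m_1}$. Hence
$$\delta_{q+1,m_1}(C_0)\le(\|\hat S-M\|+\|D\|)\,\|H^{-1}\|\,\|\Lambda\|.$$
Here $\|D\|=o_p(\sqrt T)$ and $\|H^{-1}\|\|\Lambda\|=O_p(\sqrt N)$. Condition H therefore bounds $\|\hat S-M\|/\sqrt T$ away from zero in probability, uniformly in $(B,f)$. ∎

*Proof of Theorem 2.* Put $b=\mu\log(1/\mu)$. By Lemma 4, $RC(\mathbf m^0)/b\to_p\varphi(\mathbf m^0)$.

If $\mathbf m\succ\mathbf m^0$, then $RC(\mathbf m)/b\ge\varphi(\mathbf m^0)+1$. If $\mathbf m\prec\mathbf m^0$, then $\mathbf m$ is inadmissible, and Lemma 5 or Lemma 6 gives $RC(\mathbf m)/b\to_p\infty$. Since the list is finite, $\mathbf m^0$ is the unique minimizer with probability approaching one. The statement about stationary ergodic processes follows from Proposition 1(a). ∎

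### 6.6 Proof of Theorem 3

Let $\mathcal C(\mathbf m)$ be defined like $\mathcal C_{q,m}$, with factor $j$ entering at lags $0,\dots,m_j-1$. Then $C_0\in\mathcal C(\mathbf m^0)$ a.s.

**Lemma 7 (Balancing the filter lengths).** *The set $\mathcal C(\mathbf m)$ lies in the closure of $\mathcal C_{q,\lceil|\mathbf m|/q\rceil}$.*

*Proof.* Suppose that two factors $u_t$ and $v_t$ have lengths $i$ and $j$ with $i\ge j+2$. Put $d=i-j-1$ and $h_t=u_{t-d}+\eta v_t$, with $\eta\ne0$. Consider the factors $u$ and $h$ with lengths $i-1$ and $j+1$.

For $0\le k\le j-1$, we have $k+d\le i-2$. So $v_{t-k}=(h_{t-k}-u_{t-k-d})/\eta$ is represented exactly. The only missing term is $u_{t-i+1}$. Replace it by
$$h_{t-j}=u_{t-i+1}+\eta v_{t-j}.$$
The resulting matrix converges to the original one as $\eta\to0$.

This step preserves $|\mathbf m|$ and lowers the sum of the squared lengths. After finitely many steps the lengths differ by at most one, and the largest is $\lceil|\mathbf m|/q\rceil$. Taking closures at each step proves the lemma. ∎

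*Proof of Theorem 3.* (a) The first claim follows from Lemma 7. For the second, let $J=\{0,\dots,n-1\}$. By Lemma 2, in either of the stated cases we can fix $n$ so large that
$$q(n-1)+qm<q_0(n-1)+|\mathbf m^0|=\rho(J).$$
For every $C\in\mathcal C_{q,m}$, the rank of $C_J$ is at most the left side. Therefore
$$\sqrt n\,\|C_0-C\|\ge\|(C_0)_J-C_J\|\ge\sigma_{\rho(J)}\big((C_0)_J\big).$$
Lemma 3 completes the proof of (a).

(b) For $C\in\mathcal C_{q_0,m}$, put $\Delta=C-C_0$. Its rank is at most $k=r+q_0m$, so
$$\|X-C\|_F^2\ge\|E\|_F^2-2\sqrt k\,\|E\|\|\Delta\|_F+\|\Delta\|_F^2\ge\|E\|_F^2-k\|E\|^2.\tag{6}$$
By Lemma 7, $NT\,V(q_0,m)\le\|E\|_F^2$ for $m\ge\bar m$. Hence
$$PC(q_0,\bar m)-PC(q_0,m_0)\le O_p\Big(\frac{N+T}{NT}\Big)-q_0(m_0-\bar m)\,g.$$
By (3), this is negative with probability approaching one.

(c) Put $\hat\delta_m=\|X-\hat C_{q_0,m}\|$. First let $m\ge\bar m$. The first inequality in (6), applied to $\hat C_{q_0,m}$, gives
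$$\|\Delta\|_F^2\le2\sqrt k\,\|E\|\|\Delta\|_F+N+T.$$
Thus $\hat\delta_m\le\|E\|+\|\Delta\|_F=O_p(\sqrt{N+T})$. Also $\hat\delta_m=\|E-\Delta\|\ge\sigma_{k+1}(E)$. So $\hat\delta_m$ has exact order $\sqrt{N+T}$ in probability.

Now let $0\le m<\bar m$. Then
$$\delta_{q_0+1,m}(C_0)-\|E\|\le\hat\delta_m\le(\|X\|_F^2+N+T)^{1/2}=O_p(\sqrt{NT}).$$
By (a), $\hat\delta_m$ has exact order $\sqrt{NT}$ in probability. The ratio $\hat\delta_{m-1}/\hat\delta_m$ therefore diverges at $m=\bar m$ and is $O_p(1)$ at every other $m$. ∎

### 6.7 Proof of Proposition 4

We use a category argument in the spirit of Le Cam and Schwartz (1960). Let $\mathcal P$ be the complete metric space of square-summable sequences $c=(c_k)_{k\ge0}$ with $c_1=1$. Let $u_t$ be i.i.d. standard normal, and put
$$s_t=\Big(u_t,\ \sum_kc_ku_{t-k}\Big)'.$$

If $c(z)=\sum_kc_kz^k$ is a polynomial, then $q_0=1$. If $c(z)$ is not rational, there is no nonzero exact relation. A representation with one factor would produce such a relation, so $q_0=2$. Both kinds of sequence are dense in $\mathcal P$. For the second kind, add a small multiple of $e^z-1-z$ to a polynomial.

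For each sample size, $X$ is Gaussian with a nonsingular covariance matrix that is continuous in $c$. So for any estimator $\hat q$, the map $c\mapsto\mathbb P_c(\hat q=1)$ is continuous. If $\hat q$ were consistent on $\mathcal P$, these maps would converge pointwise to $\mathbf 1\{q_0(c)=1\}$, which is nowhere continuous. This contradicts Baire's theorem that a pointwise limit of continuous real functions on a complete metric space has a point of continuity. ∎
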